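\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\def\eE{{\mathbb E}}
\def\pP{{\mathbb P}}
\def\cV{{\cal V}}
\def\cG{{\cal G}}
\def\cF{{\cal F}}
\def\cB{{\cal B}}
\def\cM{{\cal M}}
\def\cE{{\cal E}}
\def\cU{{\cal U}}
\def\cY{{\cal Y}}
\def\TV{\mathrm{TV}}
\def\Var{\mathrm{Var}}
\def\dd{\mathrm{d}}
\def\Ggen{\widehat{G}_{\mathrm{gen}}}
\def\Geff{\widehat{G}_{\mathrm{eff}}}
\def\Gcrit{\widehat{G}_{\mathrm{crit}}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\def\proof{\noindent\textit{Proof:} }
\def\endproof{{\hfill $\square$ \medskip}}

\title{Minimax Bandlimited Field Estimation\\ With a Location-Unaware Mobile Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A mobile sensor records noisy values of a bandlimited field at the points of a renewal process. Neither the points nor their spacing distribution is known. Kumar showed that a mean-squared error of $O(1/n)$ is achievable at sampling rate $n$ when the normalized spacings are bounded, and asked whether this is optimal.

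In this work the minimax error is determined. For bandwidth $b\ge2$, noise variance $\sigma^2$, and normalized spacings with second moment at most $\lambda$ ($\lambda\ge2$), it equals $\min\{1,(\lambda b^2+\sigma^2b)/n\}$ up to absolute constants. For fixed $b$ and $\sigma>0$, the exact constant in front of $1/n$ is found at every field. It is attained by a new estimate, which is strictly better than Kumar's at every non-constant field, sometimes by a factor of order $b$. Finite spacing variance is shown to be necessary and sufficient for the rate $1/n$. At low noise the rate itself can be improved. For bounded spacings and near a generic field, the optimal error is of order $\sigma/n+1/n^2$ if all critical points of the field are real, and of order $1/n$ otherwise.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a sensor that crosses the interval $[0,1]$ and records a spatial field, with no positioning device and no knowledge of its speed. In contrast to the usual setting of mobile sampling~\cite{UV}, only the readings and their order are available. Kumar~\cite{K} modeled the sampling locations as an unknown renewal process whose spacings have mean $1/n$ and never exceed $\lambda/n$. The field is periodic with $2b+1$ Fourier coefficients, and the measurement-noise has variance $\sigma^2$. His estimate treats the readings as if they lay on a uniform grid. The main theorem of~\cite{K} (Theorem~3.1 there) bounds its mean-squared error by $O(1/n)$. Following the constants through the proof gives a bound of order
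\begin{align}
(\lambda^2b^3+\lambda\sigma^2b)/n. \label{eq:old}
\end{align}
Three questions are left open in~\cite{K}: whether the result is optimal, whether unbounded spacings can be allowed, and whether the Brownian-bridge structure of the location errors can be exploited. All three are answered here.

The starting point is that the location errors act as a second noise, proportional to $g'(x)B(x)/\sqrt n$, where $g$ is the field and $B$ is a Brownian bridge. Part of this noise falls outside the band of the field, where it can be measured and used as a correction. The noise also vanishes at the origin and at every critical point of $g$. On the other hand, some deformations of the $x$-axis carry one bandlimited field exactly onto another, and their effect cannot be removed by any estimate. The main results are as follows.
\begin{enumerate}
\item For all $n\ge1$, $b\ge2$, $\sigma\ge0$ and $\lambda\ge2$, the minimax error is within absolute constants of $\min\{1,(\lambda b^2+\sigma^2b)/n\}$. The upper bound needs only a second moment of the spacings. The lower bound holds in the model of~\cite{K} (Theorem~\ref{thm:rate}).
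\item For fixed $b$ and $\sigma>0$, the best possible error near a field $g$ is asymptotic to $\Lambda(g)/n$, with $\Lambda(g)$ explicit. A new estimate attains it at every $g$, and the estimate of~\cite{K} attains it at no non-constant $g$ unless the spacings are deterministic. In the model of~\cite{K}, $n$ times the minimax error converges to
\[
(2b+1)\sigma^2+(\lambda-1)\left[\pi^2b^2/3+O(b^{3/2})\right].
\]
If the spacings have infinite variance, no estimate achieves $O(1/n)$ (Theorems~\ref{thm:exact} and~\ref{thm:compare}).
\item For $0\le\sigma\le1$, the optimal error near a generic field is of order $\sigma/n+1/n^2$ if the field has $2b$ real critical points per period, and of order $1/n$ if it has fewer. Without noise, the rate $1/n$ therefore improves to $1/n^2$ on an open set of fields (Theorem~\ref{thm:low}).
\end{enumerate}

\textit{Prior art:} Apart from~\cite{K}, the closest work is Kumar's study of ordered samples at i.i.d.~uniform locations~\cite{K0}. In the noiseless case it interpolates $2b+1$ readings at equi-spaced nodes, and gives an error bound of order $b^3/n$ and a central limit theorem. Salgia and Kumar extended the $O(1/n)$ bound to autoregressive spacings~\cite{SK1} and to spatiotemporal fields~\cite{SK2}. They also observed in simulations that heavy-tailed spacings spoil this rate for the grid estimate~\cite{SK1}. Pai and Kumar~\cite{PK} considered the different task of learning the distribution of a random field. The guarantees for field estimation in these works are upper bounds for particular estimates. No lower bound over all estimates, and no rate faster than $1/n$, appears to have been known in the renewal model.

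Deterministic recovery from unknown locations is studied in~\cite{MV,Br,Pa,El}. In particular, Pacholska et al.~\cite{Pa} showed that distinct bandlimited signals can produce the same samples. The lower bounds below turn this ambiguity into a statistical one. Independent jitter, which does not accumulate along the path, is treated in~\cite{No,WG}.

Several ideas are borrowed. The efficient estimate is generalized least squares with estimated weights, and linearizing a random warp into a Gaussian random effect is a known device in curve registration~\cite{Ra}. The third result is related to the classical fact that a real polynomial with only real critical points is determined by its critical values up to an affine change of variable~\cite[Appendix~A]{MT}. The lower bounds use the methods of Le~Cam and Assouad~\cite{Ts}, limit experiments~\cite{vdV}, and Moser's deformation argument~\cite{Mo}.

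\noindent\textit{Notation:} The inner product and norm of ${\cal L}^2[0,1]$ are $\ip{\cdot}{\cdot}$ and $\|\cdot\|$, and $\|\cdot\|_\infty$ is the supremum norm. Total variation distance is $\TV$, a standard Brownian bridge is $B$, and $j=\sqrt{-1}$. The letters $c$ and $C$ stand for positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

\noindent\textit{Organization:} The models and two lemmas are stated in Section~\ref{sec:model}. The three results above are proved in Sections~\ref{sec:rate}, \ref{sec:exact} and~\ref{sec:low}. Section~\ref{sec:conclusions} concludes. The longer calculations are in the appendices.

\section{Field, distortion, sampling, and noise models}
\label{sec:model}

The models are those of~\cite{K}, except that the spacings may be unbounded.

\subsection{Field model}

Let $\cV$ be the space of real trigonometric polynomials of period $1$ and degree at most $b$. Put $d=2b+1$ and $\omega=2\pi b$, and let $e_1,\ldots,e_d$ be an orthonormal basis of $\cV$. The field belongs to the compact convex set $\cG=\{g\in\cV:\|g\|_\infty\le1\}$. The nearest-point map of ${\cal L}^2$ onto $\cG$ is denoted by $\Pi$. It does not increase the distance to any $g\in\cG$. The Bernstein--Szeg\H{o} inequality~\cite[Ch.~4]{DL} states that
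\begin{align}
g'(x)^2+\omega^2g(x)^2\le\omega^2\|g\|_\infty^2,\qquad g\in\cV. \label{eq:szego}
\end{align}
In particular $|g'|\le\omega$ and $|g''|\le\omega^2$ on $\cG$.

\subsection{Distortion criterion}

An estimate $\widehat G$ is any measurable function of the ordered readings with values in ${\cal L}^2[0,1]$. Its distortion is $D(\widehat G)=\eE\|\widehat G-g\|^2$. If two fields $g_0,g_1$ produce readings with laws $P_{g_0},P_{g_1}$, then Le~Cam's two-point bound~\cite[Ch.~2]{Ts} gives, for every estimate,
\begin{align}
\max_{g\in\{g_0,g_1\}}D(\widehat G)\ge\tfrac18\|g_0-g_1\|^2\left[1-\TV(P_{g_0},P_{g_1})\right]. \label{eq:lecam}
\end{align}

\subsection{Sampling model}

Let $\xi_1,\xi_2,\ldots$ be i.i.d.~positive random variables with law $F$ and mean $1$, and let $n\ge1$. The spacings are $X_i=\xi_i/n$, the locations are $S_i=X_1+\cdots+X_i$, and the number of samples is $M=\max\{i\ge0:S_i\le1\}$. Two families of laws will be used:
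\[
\cB_\lambda=\{F:\xi\le\lambda\text{ a.s.}\}\ \subset\ \cM_\lambda=\{F:\eE\xi^2\le\lambda\}.
\]
The family $\cB_\lambda$ is the one in~\cite{K}. A family $\cF$ is \textit{uniformly square-integrable} if $\sup_{F\in\cF}\eE[\xi^2;\xi>\kappa]\to0$ as $\kappa\to\infty$. Examples are $\cB_\lambda$ and any single law of finite variance. The following lemma is proved in Appendix~\ref{ap:grid}.

\begin{lemma}
\label{lem:grid}
Let $F\in\cM_\lambda$ and $n\ge\lambda$. Put $T_i=S_i-i/n$ and $\Theta=1/n+\max_{i\le M+1}|T_i|$.
\begin{enumerate}
\item[(a)] $\eE\Theta^2\le18\lambda/n$, $|M/n-1|\le\Theta$, and $|S_i-i/M|\le|T_i|+(i/M)\Theta\le2\Theta$ for $1\le i\le M$.
\item[(b)] If $F$ ranges over a uniformly square-integrable family, then the variables $n\Theta^2$ are uniformly integrable. If $F\in\cB_\lambda$, then $\eE\Theta^4\le C\lambda^4/n^2$.
\item[(c)] Let $n\to\infty$, with laws from a uniformly square-integrable family whose variances tend to $\tau_0^2$. Then $\sqrt n\,(S_{\lceil Mx\rceil}-\lceil Mx\rceil/M)$, $0\le x\le1$, converges in distribution to $\tau_0B(x)$.
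\end{enumerate}
\end{lemma}

On the event $\cE=\{\Theta\le1/2\}$ one has $n/2\le M\le3n/2$, and $\pP(\cE^c)\le72\lambda/n$.

\subsection{Noise model and minimax distortion}

The readings are $Y_i=g(S_i)+W_i$, $1\le i\le M$. The $W_i$ are i.i.d., independent of the spacings, with mean zero and variance at most $\sigma^2$. For a set ${\cal A}$ of fields and a family $\cF$ of spacing laws, the minimax distortion is
\[
R_n({\cal A},\cF)=\inf_{\widehat G}\ \sup D(\widehat G),
\]
where the supremum is over $g\in{\cal A}$, $F\in\cF$, and all such noise laws.

A \textit{warp} is a $C^1$ function $\varphi$ with $\varphi(0)=0$, $\varphi(x+1)=\varphi(x)+1$, and $\varepsilon:=\|\varphi'-1\|_\infty\le1/4$. Let $F_*\in\cB_{3/2}$ have the density $f_*(x)=2\cos^2(\pi(x-1))$ on $[1/2,3/2]$. The next lemma, proved in Appendix~\ref{ap:warp}, says that small warps are hidden by the randomness of the spacings.

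\begin{lemma}
\label{lem:warp}
Let $\varphi$ be a warp and $n\ge1$. The following hold for every continuous field $g$ and every noise law, with an absolute constant $C$.
\begin{enumerate}
\item[(a)] For $\lambda\ge2$ there is $F\in\cB_\lambda$ under which $\TV(P_g,P_{g\circ\varphi})\le1/8+C\varepsilon\sqrt{1+n/\lambda}$.
\item[(b)] If $\varphi'=1$ on $[a,1-a]$, where $0<a\le1/4$, then under $F_*$, $\TV(P_g,P_{g\circ\varphi})\le C\varepsilon\sqrt{1+na}$.
\end{enumerate}
\end{lemma}

\section{Minimax distortion for every bandwidth and sampling rate}
\label{sec:rate}

In the present notation, the estimate of~\cite{K} is
\[
\Ggen=\sum_{k=1}^d\Big[\frac1M\sum_{i=1}^MY_i\,e_k(i/M)\Big]e_k .
\]
A thinned and projected version will also serve as a pilot estimate later. For an integer $m\le M$ that depends only on $M$, put $i_l=\lceil lM/m\rceil$, $I_m=\{i_1,\ldots,i_m\}$, and
\[
\widetilde G_m=\Pi\Big(\sum_{k=1}^d\Big[\frac1m\sum_{l=1}^mY_{i_l}\,e_k(l/m)\Big]e_k\Big).
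\]
If $m<d$, set $\widetilde G_m=0$. Otherwise $\widetilde G_M=\Pi\Ggen$.

\begin{theorem}
\label{thm:rate}
There are absolute constants $c,C>0$ such that for all $n\ge1$, $b\ge2$, $\sigma\ge0$ and $\lambda\ge2$,
\[
c\min\Big\{1,\frac{\lambda b^2+\sigma^2b}{n}\Big\}\le R_n(\cG,\cB_\lambda)\le R_n(\cG,\cM_\lambda)\le C\min\Big\{1,\frac{\lambda b^2+\sigma^2b}{n}\Big\}.
\]
The upper bound is attained by $\widetilde G_M$, and it also holds for $b=1$.
\end{theorem}

\proof \textit{Upper bound.} Always $D(\widetilde G_M)\le4$. If $n<\max\{\lambda,2d\}$ then $\lambda b^2/n\ge1/3$, so assume $n\ge\max\{\lambda,2d\}$. For $m\ge d$, the $e_k$ are orthonormal under the uniform measure on $\{l/m:1\le l\le m\}$. On $\cE$, Lemma~\ref{lem:grid}(a) gives $|S_{i_l}-l/m|\le2\Theta+1/M\le4\Theta$. By Bessel's inequality, on $\cE$ and for $m\ge d$,
\begin{align}
\|\widetilde G_m-g\|\le4\omega\Theta+Z,\qquad\eE[Z^2\mid X_1,X_2,\ldots]\le d\sigma^2/m, \label{eq:pilot}
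\end{align}
where $Z$ is the norm of the noise part of the estimate before projection. Taking $m=M$,
\[
D(\widetilde G_M)\le4\pP(\cE^c)+32\omega^2\eE\Theta^2+4d\sigma^2/n\le C(\lambda b^2+\sigma^2b)/n .
\]

\textit{Lower bound due to the locations.} Two fields in $\cG$ that differ exactly by a warp will be constructed. For small $|t|$, let
\[
p_t(x)=\cos2\pi x+t\sin^22\pi x,\qquad
\varphi_t(x)=\int_0^x\frac{1-2t\cos2\pi y}{\sqrt{(1-t\cos2\pi y)^2-t^2}}\,\dd y .
\]
Since $1-p_t^2=\sin^2(2\pi x)\,[(1-t\cos2\pi x)^2-t^2]$, differentiation shows that $2\pi\varphi_t=\arccos p_t$ on $[0,1/2]$. So $\varphi_t(1/2)=1/2$. By the symmetry $x\mapsto1-x$, it follows that $\varphi_t(1)=1$ and $\cos2\pi\varphi_t=p_t$ everywhere. Also $\varphi_t'=1-t\cos2\pi x+O(t^2)$, so $\varphi_t$ is a warp with $\varepsilon\le C|t|$.

Let $k=\lfloor b/2\rfloor\ge b/3$ and $g_t=\cos(2\pi k\varphi_t)=g_0\circ\varphi_t$. Then $g_t$ is the Chebyshev polynomial of degree $k$ evaluated at $p_t$. It has degree at most $2k\le b$, so $g_t\in\cG$. Taylor's formula gives
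\[
g_t-g_0=kt\sin(2\pi x)\sin(2\pi kx)+O(k^2t^2),
\]
and the product of sines has norm at least $1/2$. Take $t=c\min\{1/b,\sqrt{\lambda/n}\}$ with $c$ small. Then $\|g_t-g_0\|\ge kt/4$, and Lemma~\ref{lem:warp}(a) gives $\TV(P_{g_0},P_{g_t})\le1/2$. By \eqref{eq:lecam}, $R_n(\cG,\cB_\lambda)\ge c\min\{1,\lambda b^2/n\}$.

\textit{Lower bound due to the noise.} Let $\sigma>0$, $\xi\equiv1$, and $W_i\sim{\cal N}(0,\sigma^2)$. With $m=b+1$, consider the shifted Fej\'er kernels
\[
\Phi_k(x)=\frac1m\sum_{|l|<m}\Big(1-\frac{|l|}m\Big)e^{j2\pi l(x-k/m)},\qquad k=1,\ldots,m .
\]
They are non-negative and sum to $1$. Parseval's identity and $(1-l/m)^2+(l/m)^2\ge1/2$ give $\|\sum_ky_k\Phi_k\|^2\ge\sum_ky_k^2/(2m)$. Put $\gamma^2=\min\{1,\sigma^2m/(4n)\}$. The fields $\gamma\sum_kz_k\Phi_k$ with $z_k=\pm1$ lie in $\cG$. The Kullback--Leibler divergence caused by changing $z_k$ is $2\gamma^2\sigma^{-2}\sum_{i\le n}\Phi_k(i/n)^2$. Its average over $k$ is at most $2\gamma^2n/(m\sigma^2)\le1/2$. By Pinsker's inequality, the average total variation distance is at most $1/2$. Project any estimate on the span of the $\Phi_k$ and apply the two-point bound to each coefficient (Assouad's method). This gives $R_n(\cG,\cB_\lambda)\ge\gamma^2/8$. The two lower bounds together complete the proof. \endproof

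\begin{remark}
For fixed $\lambda$ and $\sigma$, uniformly consistent estimation is possible if and only if $b=o(\sqrt n)$. The bound \eqref{eq:old} covers $b=o(n^{1/3})$. The term $\lambda b^2/n$ is present even without noise, so it is the price of not knowing the locations.
\end{remark}

\section{The exact constant and an efficient estimate}
\label{sec:exact}

In this section $b\ge1$ and $\sigma>0$ are fixed, and $\tau^2$ stands for the variance of $\xi$ or a bound on it. For $g\in\cV$, define two operators on ${\cal L}^2[0,1]$ by
\[
(\Gamma_gf)(x)=g'(x)\int_0^1(\min\{x,y\}-xy)\,g'(y)f(y)\,\dd y,\qquad K_g=\sigma^2I+\tau^2\Gamma_g .
\]
Thus $\ip{f}{\Gamma_gf}=\eE\ip{f}{g'B}^2$. Let $J$ be the $d\times d$ matrix with entries $\ip{e_k}{K_g^{-1}e_l}$, and put
\[
\Lambda(g)=\mathrm{tr}\,J^{-1},\qquad w_k=w_k^g=\sum_l(J^{-1})_{kl}K_g^{-1}e_l .
\]
The number $\Lambda(g)$ does not depend on the basis, and it is continuous in $(g,\tau)$. The weights $w_k$ depend on $\sigma,\tau$ only through $\tau/\sigma$, and they satisfy
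\begin{align}
\ip{w_k}{e_l}=\delta_{kl},\qquad K_gw_k\in\cV,\qquad\ip{w_k}{K_gw_l}=(J^{-1})_{kl}. \label{eq:weights}
\end{align}
Hence $v_k=w_k-e_k$ is orthogonal to $\cV$, and
\begin{align}
\Lambda_0(g):=\sum_k\ip{e_k}{K_ge_k}=\Lambda(g)+\sum_k\ip{v_k}{K_gv_k}. \label{eq:gap}
\end{align}

The estimate $\Geff$ is computed as follows. Take $m=\lfloor\sqrt M\rfloor$, and let $\tilde w_k$ be the weights of the pilot $\widetilde G_m$. Write $\ip{f}{h}_*=M^{-1}\sum_{i\le M,\,i\notin I_m}f_ih_i$, where a function $f$ enters through $f_i=f(i/M)$. Find $G\in\cV$ such that
\begin{align}
\ip{\tilde w_k}{Y-G}_*=0,\qquad k=1,\ldots,d, \label{eq:eff}
\end{align}
and set $\Geff=\Pi G$. If this linear system is singular, set $\Geff=0$.

\begin{theorem}
\label{thm:exact}
Let $\cF$ be uniformly square-integrable, and let $\tau^2=\sup_{F\in\cF}\Var(\xi)$.
\begin{enumerate}
\item[(a)] Along any sequence of fields $g_n\to g$ in $\cG$, laws $F_n\in\cF$, and noise laws of variance at most $\sigma^2$,
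\[
\limsup_{n\to\infty}nD(\Geff)\le\Lambda(g).
\]
\item[(b)] Let $F$ be any law of variance $\tau^2$, and let $\|g\|_\infty<1$. With ${\cal A}_{n,r}=\{f\in\cV:\|f-g\|\le r/\sqrt n\}$,
\[
\lim_{r\to\infty}\liminf_{n\to\infty}nR_n({\cal A}_{n,r},\{F\})\ge\Lambda(g).
\]
If instead $F$ has infinite variance and $g$ is not constant, the left side is infinite.
\item[(c)] $\lim_{n\to\infty}nR_n(\cG,\cF)=\Lambda^*:=\max_{g\in\cG}\Lambda(g)$, and
\begin{align}
\tau^2\Big(\frac{\pi^2b^2}3-16b^{3/2}\Big)\le\Lambda^*-(2b+1)\sigma^2\le\tau^2\Big(\frac{\pi^2b^2}3+\frac12\Big). \label{eq:star}
\end{align}
\end{enumerate}
In particular, for a single law $F$, $R_n(\cG,\{F\})=O(1/n)$ if and only if $F$ has finite variance. For $\cF=\cB_\lambda$, part (c) holds with $\tau^2=\lambda-1$.
\end{theorem}

\proof Part (b) is proved in Appendix~\ref{ap:lower}, and \eqref{eq:star} in Appendix~\ref{ap:constants}. The limit in (c) follows from (a) and the compactness of $\cG$, together with (b) and the continuity of $\Lambda$. Two-point laws show that the supremum of the variances in $\cB_\lambda$ is $\lambda-1$. It remains to prove (a).

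Note that $\sigma^2K_g^{-1}e_l=e_l-\tau^2\Gamma_gK_g^{-1}e_l$, and that $\Gamma_g$, as an operator from ${\cal L}^2$ to $C[0,1]$, is continuous in $g$. So $g\mapsto w_k^g$ is continuous from $\cG$ to $C[0,1]$, and the weights form a bounded equicontinuous family. Only $o(M)$ indices are omitted from $\ip{\cdot}{\cdot}_*$. By \eqref{eq:weights}, the matrix $A=(\ip{\tilde w_k}{e_l}_*)$ of the system \eqref{eq:eff} therefore tends to the identity as $M\to\infty$, uniformly in the value of the pilot.

By Lemma~\ref{lem:grid}(b), $\pP(\cE^c)\le4\eE[\Theta^2;\Theta>1/2]=o(1/n)$, and the loss is at most $4$. On $\cE$ and for large $n$, the coefficient vector of $G-g_n$ is
\[
A^{-1}\big(\ip{\tilde w_k}{u+W}_*\big)_{k\le d},\qquad u_i=g_n(S_i)-g_n(i/M).
\]
Given the spacings and the pilot's readings, the $W_i$ with $i\notin I_m$ are still i.i.d.~with mean zero. Hence
\begin{align}
nD(\Geff)\le(1+o(1))\sum_k\eE\Big[n\ip{\tilde w_k}{u}_*^2+\frac{n\sigma^2}M\ip{\tilde w_k}{\tilde w_k}_*\,;\ \cE\Big]+o(1). \label{eq:split}
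\end{align}
By \eqref{eq:pilot}, the pilot tends to $g$ in probability, so $\|\tilde w_k-w_k^g\|_\infty\to0$ in probability. The second term in the expectation is bounded on $\cE$ and tends to $\sigma^2\|w_k\|^2$.

For the first term, pass to a subsequence along which the variances of $F_n$ tend to some $\tau_0^2\le\tau^2$. Since $u_i=g_n'(i/M)(S_i-i/M)+O(\Theta^2)$, Lemma~\ref{lem:grid}(c) shows that $\sqrt n\ip{\tilde w_k}{u}_*$ converges in distribution to $\tau_0\ip{w_k}{g'B}$. Its square is at most $Cn\Theta^2$, which is uniformly integrable. So the right side of \eqref{eq:split} converges to
\begin{align}
\sum_k\left(\sigma^2\|w_k\|^2+\tau_0^2\ip{w_k}{\Gamma_gw_k}\right)\le\sum_k\ip{w_k}{K_gw_k}=\Lambda(g). \label{eq:limit}
\end{align}
This proves (a). \endproof

The estimate of~\cite{K} uses the weights $e_k$ in place of $w_k$. The loss from this choice is described next.

\begin{theorem}
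\label{thm:compare}
Let the spacing law have variance $\tau^2\in(0,\infty)$, let the noise have variance $\sigma^2$, and let $g\in\cG$ be non-constant. Then
\[
\liminf_{n\to\infty}nD(\Ggen)\ge\Lambda_0(g)>\Lambda(g).
\]
For $g(x)=\cos2\pi bx$, one has $\Lambda_0(g)\ge\pi^2\tau^2b^2/6$, whereas $\Lambda(g)\le(19\sigma^2+12\tau^2)\,b$.
\end{theorem}

\proof On $\cE$ and for $n\ge2d$, the distortion of $\Ggen$ given the spacings is exactly
\[
\sum_k\Big(\frac1M\sum_{i=1}^Me_k(i/M)u_i\Big)^2+\frac{d\sigma^2}M .
\]
The argument leading to \eqref{eq:limit} then gives the first inequality.

Suppose that $\Lambda_0(g)=\Lambda(g)$. By \eqref{eq:gap}, $w_k=e_k$ for every $k$, so \eqref{eq:weights} implies $\Gamma_g\cV\subset\cV$. Now $\Gamma_gg'=g'q$, where $q''=-(g')^2$. The function $q$ is a trigonometric polynomial plus a quadratic with leading coefficient $-\|g'\|^2/2\ne0$. So the analytic continuation of $g'q$ is unbounded on the real line, and $g'q\notin\cV$. This is a contradiction. The bounds for the cosine are computed in Appendix~\ref{ap:constants}. \endproof

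\begin{remark}
The estimate $\Geff$ uses neither $n$ nor the two distributions, but it does use the ratio $\tau/\sigma$. Any positive underestimate of this ratio is enough to beat $\Ggen$. Indeed, let $w_k$ be designed for $0<\tau'\le\tau$. Theorem~\ref{thm:compare} for $\tau'$, together with $\|w_k\|\ge1$, gives $\sum_k\ip{w_k}{\Gamma_gw_k}<\sum_k\ip{e_k}{\Gamma_ge_k}$. So the left side of \eqref{eq:limit} stays below $\Lambda_0(g)$ when the true variance increases from $\tau'^2$ to $\tau^2$.
\end{remark}

\begin{remark}
The lower bound (b) allows the estimate to know $F$ and $n$. Thus knowledge of the spacing distribution beyond its variance brings no first-order gain in the minimax sense.
\end{remark}

\begin{remark}
The upper bound in \eqref{eq:star} is proved for $\Lambda_0$ as well. For large $b$, the large gains of $\Geff$ therefore occur at particular fields, and the two worst-case constants agree to leading order.
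\end{remark}

\section{Faster convergence at low noise}
\label{sec:low}

The first inequality in Theorem~\ref{thm:compare} also holds for $\sigma=0$, with the same proof, and $\Lambda_0(g)$ remains positive. So the distortion of $\Ggen$ is at least of order $1/n$ even without noise. In this section it is determined when a different estimate can do better.

Call $g\in\cV$ \textit{regular} if $\|g\|_\infty<1$, $g'(0)\ne0$, and all real zeros of $g'$ are simple. The regular fields form an open set of full measure in $\cG$. Let $\nu(g)\le2b$ be the number of zeros of $g'$ in $[0,1)$. It is locally constant on the regular fields. For example, $\nu=2b$ for $\frac12\sin2\pi bx$, and $\nu=2$ for $\frac12\sin2\pi x$.

A location error has no first-order effect at a critical point, and it has not yet accumulated at the origin. If $\nu=2b$, these $2b+1$ points suffice to determine the field. This leads to the following estimate $\Gcrit$.
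\begin{enumerate}
\item Compute the pilot $\widetilde G_m$ with $m=\lfloor M/2\rfloor$. Let $\tilde x_0=0$, and let $\tilde x_1<\cdots<\tilde x_{2b}$ be the critical points of the pilot in $(0,1)$.
\item Put $\ell=1+\lfloor\sigma M\rfloor$. For $k=0,\ldots,2b$, let $N_k$ consist of the $\ell$ indices $i\notin I_m$, $1\le i\le M$, for which $i/M$ is nearest to $\tilde x_k$. Ties go to the smaller index.
\item Find $G\in\cV$ such that $\sum_{i\in N_k}[Y_i-G(i/M)]=0$ for every $k$, and set $\Gcrit=\Pi G$.
\end{enumerate}
If a step cannot be carried out uniquely, the pilot is returned. For $\sigma=0$, the last step simply interpolates $2b+1$ readings.

\begin{theorem}
\label{thm:low}
Let $b\ge1$, $\lambda\ge2$, and let $g_0$ be regular. Let $\cU=\{g\in\cV:\|g-g_0\|\le\delta\}$ with $\delta>0$ sufficiently small. Then, uniformly in $n\ge1$ and $0\le\sigma\le1$,
\[
R_n(\cU,\cB_\lambda)\asymp
\begin{cases}
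\sigma/n+1/n^2&\text{if }\nu(g_0)=2b,\\
1/n&\text{if }\nu(g_0)<2b.
\end{cases}
\]
The constants depend only on $b,\lambda,g_0,\delta$. In the first case, $\Gcrit$ attains the rate for all sufficiently small $\sigma$.
\end{theorem}

\proof Choose $\delta$ so small that every $f\in\cV$ within $2\delta$ of $g_0$ is regular, and its critical points $x_1(f)<\cdots<x_\nu(f)$ in $(0,1)$ are smooth Lipschitz functions of $f$. Put $x_0(f)=0$. Theorem~\ref{thm:rate} gives $R_n(\cU,\cB_\lambda)\le C/n$. Three bounds remain.

\textit{Upper bound for $\nu=2b$.} Put $\eta=\sigma+1/n$. The bound $C/n$ suffices when $\eta$ exceeds a constant, so let $\eta$ be small. With $Z$ as in \eqref{eq:pilot}, define
\[
\cE'=\cE\cap\{4\omega\Theta\le\delta/2,\ Z\le\delta/2\}.
\]
By Lemma~\ref{lem:grid}(b) and \eqref{eq:pilot}, the complement of $\cE'$ has probability at most $C(1/n^2+\sigma^2/n)\le C\eta/n$. On $\cE'$ the pilot is within $\delta$ of $g$, so step~1 succeeds and $|\tilde x_k-x_k(g)|\le C(\Theta+Z)$.

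The set $I_m$ contains no two consecutive indices. Hence $|i/M-\tilde x_k|\le2\ell/M\le4\eta$ for $i\in N_k$. Evaluation at the $2b+1$ points $\tilde x_k$, which are distinct modulo $1$, is an invertible map on $\cV$. By compactness its inverse is uniformly bounded. Averaging over the sets $N_k$ changes this map by $O(\eta)$. So step~3 succeeds, and
\begin{align}
\|\Gcrit-g\|\le C\max_k\Big|\frac1\ell\sum_{i\in N_k}(u_i+W_i)\Big|,\qquad u_i=g(S_i)-g(i/M). \label{eq:crit}
\end{align}
The sets $N_k$ and the event $\cE'$ are determined by the spacings and the pilot's readings. Given these, each noise average has variance at most $\sigma^2/\ell\le2\sigma/n$.

For $k\ge1$ and $i\in N_k$, all points between $S_i$ and $i/M$ lie within $C(\Theta+Z+\eta)$ of $x_k(g)$, where $g'$ vanishes. Therefore $|u_i|\le C\Theta(\Theta+Z+\eta)$. By Lemma~\ref{lem:grid} and \eqref{eq:pilot}, the mean square of this bound on $\cE'$ is at most $C(1/n^2+\eta^2/n)$.

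For $i\in N_0$ one has $i\le2\ell\le3\eta n$, and Lemma~\ref{lem:grid}(a) gives $|u_i|\le\omega(|T_i|+4\eta\Theta)$. By Doob's inequality, $\eE\max_{i\le3\eta n}T_i^2\le12\lambda\eta/n$. Inserting these bounds in \eqref{eq:crit} yields $D(\Gcrit)\le C\eta/n$.

\textit{Lower bound for $\nu=2b$.} Use the law $F_*$ and Gaussian noise of variance $\sigma^2$. Compare $g_0$ with $g_1=g_0(\cdot+t)$. For small $t>0$, $g_1\in\cU$ and $\|g_1-g_0\|\ge ct$. For $0<a\le1/4$, choose a periodic $C^1$ function $\chi$ with $0\le\chi\le1$, $\chi(0)=0$, $\chi=1$ on $[a,1-a]$, and $|\chi'|\le2/a$. Put $\varphi(x)=x+t\chi(x)$. If $t\le a/8$, Lemma~\ref{lem:warp}(b) gives
\begin{align}
\TV(P_{g_0},P_{g_0\circ\varphi})\le C(t/a)\sqrt{1+na}. \label{eq:shift}
\end{align}
The functions $g_0\circ\varphi$ and $g_1$ agree on $[a,1-a]$ and differ by at most $\omega t$ elsewhere.

If $\sigma\ge1/n$, take $a=\sigma/4$ and $t=c\sqrt{\sigma/n}$. Then \eqref{eq:shift} is at most $Cc$. The spacings are at least $1/(2n)$, so at most $4na+2\le3n\sigma$ samples fall outside $[a,1-a]$. Conditioning on the locations gives $\TV(P_{g_0\circ\varphi},P_{g_1})\le\omega t\sqrt{3n\sigma}/\sigma\le Cc$.

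If $\sigma<1/n$, take $a=1/(24n)$ and $t=ca$. Again \eqref{eq:shift} is at most $Cc$. No sample falls in $[0,a]$. At most three of the points $S_0=0,S_1,\ldots$ can lie at a position from which one step can land in $[1-a,1]$, and each step has density at most $2n$. So a sample falls in $[1-a,1]$ with probability at most $6na=1/4$, and $\TV(P_{g_0\circ\varphi},P_{g_1})\le1/4$.

In both cases $\TV(P_{g_0},P_{g_1})\le1/2$ for small $c$, and $t^2$ is of order $\sigma/n+1/n^2$. The bound follows from \eqref{eq:lecam}.

\textit{Lower bound for $\nu<2b$.} Consider the smooth map $f\mapsto(f(x_0(f)),\ldots,f(x_\nu(f)))$. Its derivative at $g_0$ evaluates an element of $\cV$ at $\nu+1<d$ distinct points. This derivative is onto and has a non-zero kernel. By the implicit function theorem, the level set through $g_0$ contains a smooth curve $g_t$ with non-zero velocity at $t=0$.

Along this curve, $\partial_tg_t$ vanishes at the origin and at each zero of $g_t'$. These zeros are simple. So $V_t(x)=-\partial_tg_t(x)/g_t'(x)$ extends to a smooth function of $(t,x)$, periodic in $x$, with $V_t(0)=0$. Let $\varphi_t$ solve $\partial_t\varphi_t=V_t(\varphi_t)$ with $\varphi_0(x)=x$. For small $|t|$ it is a warp with $\varepsilon\le C|t|$. Moreover $\partial_t[g_t(\varphi_t(x))]=0$, so $g_t\circ\varphi_t=g_0$. Take $t=c/\sqrt n$. Lemma~\ref{lem:warp}(a) and \eqref{eq:lecam} give $R_n(\cU,\cB_\lambda)\ge c/n$. \endproof

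\section{Concluding remarks}
\label{sec:conclusions}

The distortion achievable by a location-unaware mobile sensor was characterized in three ways. Its order was found for all bandwidths $b\ge2$, sampling rates and noise levels. Its exact asymptotic constant was found for fixed bandwidth and positive noise, together with an estimate that attains it and the exact moment condition on the spacings. At low noise, the optimal rate near a regular field was shown to depend on whether all its critical points are real.

Some questions are not settled here. How close to $\Lambda(g)$ can an estimate come if nothing is known about $\tau/\sigma$? What is the optimal rate when the spacings have infinite variance? What is the exact constant when $b$ is of order $\sqrt n$, and what are the low-noise rates at fields that are not regular?

\appendices

\section{Deviation of the sampling locations from the grid}
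\label{ap:grid}

This appendix proves Lemma~\ref{lem:grid}. The variable $N=M+1$ is a stopping time for the martingale $T_i$. Lorden's inequality~\cite{Lo} bounds the expected overshoot of $\xi_1+\xi_2+\cdots$ over any level by $\eE\xi^2/\eE\xi$. With Wald's identity, this gives, for every $n$,
\begin{align}
\eE N\le n+\lambda. \label{eq:lorden}
\end{align}

(a) Doob's inequality and Wald's identity give $\eE\max_{i\le N}T_i^2\le4\lambda\,\eE N/n^2\le8\lambda/n$. Hence $\eE\Theta^2\le18\lambda/n$. From $S_M\le1<S_{M+1}$ it follows that $M/n\le1-T_M$ and $(M+1)/n>1-T_{M+1}$, so $|M/n-1|\le\Theta$. Finally, $S_i-i/M=T_i+(i/M)(M/n-1)$.

(b) For $s\ge0$, $\eE e^{-s\xi}\le e^{-s+s^2\lambda/2}$. Taking $s=1/(2\lambda)$ gives $\pP(N>m)\le e^{-m/(8\lambda)}$ for $m\ge2n$. So $\eE N^2\le Cn^2$. Write $T_i=T_i'+T_i''$, where the increments of $nT'$ and $nT''$ are the centered versions of $\xi\mathbf 1\{\xi\le\kappa\}$ and $\xi\mathbf 1\{\xi>\kappa\}$. The inequalities of Burkholder and Doob~\cite[Ch.~2]{HH} give
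\[
n^2\,\eE\max_{i\le N}|T_i'|^4\le C\kappa^4\,\eE N^2/n^2\le C\kappa^4,\qquad
n\,\eE\max_{i\le N}|T_i''|^2\le8\,\eE[\xi^2;\xi>\kappa].
\]
Thus $\sqrt n\,\Theta$ is dominated by a variable bounded in ${\cal L}^4$ plus one with arbitrarily small ${\cal L}^2$ norm. This proves uniform integrability. For $F\in\cB_\lambda$, take $\kappa=\lambda$, so that $T''=0$.

(c) Uniform square-integrability implies the Lindeberg condition. By Donsker's theorem for triangular arrays, $\sqrt n\,T_{\lfloor nx\rfloor}$ converges on $[0,2]$ to $\tau_0$ times a Brownian motion. Also $\max_{i\le2n}\sqrt nX_i\to0$ and $M/n\to1$ in probability. The claim follows from
\[
S_i-\frac iM=T_i-\frac iMT_M-\frac iM(1-S_M),\qquad0\le1-S_M\le X_{M+1}.
\]

\section{Indistinguishability of warped fields}
\label{ap:warp}

This appendix proves Lemma~\ref{lem:warp}. Under the field $g\circ\varphi$, the readings are those of $g$ at the points $\varphi(S_i)$, and $\varphi(S_i)\le1$ if and only if $S_i\le1$. So it suffices to bound the total variation distance between the sequences $(S_i)$ and $(\varphi(S_i))$, each stopped when it first exceeds $1$. After applying $\varphi^{-1}$ to both, the sequences to compare are the Markov chains $(\varphi^{-1}(S_i))$ and $(S_i)$.

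Let $F$ have density $f$. From the state $s$, the step multiplied by $n$ has density $f(\psi_s(x))\psi_s'(x)$ in the first chain and $f(x)$ in the second, where
\[
\psi_s(x)=n[\varphi(s+x/n)-\varphi(s)],\qquad|\psi_s'-1|\le\varepsilon,\qquad|\psi_s(x)-x|\le\varepsilon x .
\]
Let $H_f^2(s)$ be the integral of the squared difference of the square roots of these two densities. For $f=f_*$, both densities vanish beyond $x=2$ and $\sqrt{f_*}$ is Lipschitz. Hence $H_{f_*}^2(s)\le C\varepsilon^2$. By a change of scale, the same bound holds for every dilate $f_*(x/\mu)/\mu$.

Let $\rho(s)$ be the Hellinger affinity of the remaining parts of the two chains, started from $s$. Conditioning on one step gives $\rho(s)\ge(1-H_f^2(s)/2)\inf_y\rho(y)$, where $y$ ranges over the possible next states. Backward induction and $\TV^2\le2(1-\rho)$ yield, for chains with a bounded number of steps,
\begin{align}
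\TV^2\le\sup\sum_iH_f^2(s_i), \label{eq:chain}
\end{align}
where the supremum is over the possible paths of $(S_i)$ and the sum is over the states from which a step is taken.

(b) Here $H_{f_*}^2(s)=0$ for $a\le s\le1-a-2/n$. Steps are at least $1/(2n)$, so a path visits at most $4na+6$ other states in $[0,1]$. Now apply \eqref{eq:chain}.

(a) Assume $\varepsilon>0$. Put $q=3/(2\lambda)\le3/4$, and let $f_p(x)=1/(px)$ on $[e^{-2p},e^{-p}]$. Take
\[
f(x)=q\,f_*(x/\mu)/\mu+(1-q)f_p(x),
\]
with $\mu$ chosen to make the mean equal to $1$. Then $0<\mu\le1/q$, so the law belongs to $\cB_\lambda$.

On $[2e^{-2p},e^{-p}/2]$, which has $f_p$-mass $1-(\log4)/p$, the ratio of $f_p(\psi_s)\psi_s'$ to $f_p$ is $x\psi_s'(x)/\psi_s(x)$. This ratio tends to $1$ as $p\to\infty$, uniformly in $s$ and $x$, because $\varphi'$ is uniformly continuous. So $\sup_sH_{f_p}^2(s)\to0$. The squared Hellinger distance is jointly convex. Therefore $\sup_sH_f^2(s)\le C\varepsilon^2/\lambda$ for large $p$.

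Apply \eqref{eq:chain} to the first $m=\lceil8(n+\lambda)\rceil$ steps. These steps determine the stopped chains unless $M\ge m$, which has probability at most $1/8$ by \eqref{eq:lorden}. The claim follows.

\section{Lower bound by reduction to a Gaussian problem}
\label{ap:lower}

This appendix proves Theorem~\ref{thm:exact}(b). The noise is taken to be ${\cal N}(0,\sigma^2)$, and the field is $g+h/\sqrt n$ with $h\in\cV$ and $\|h\|\le r$. One sequence $\xi_1,\xi_2,\ldots$ is used for all $n$. The following theorem on random permutations~\cite[Theorem~24.1]{Bi} is needed. If the rows of a triangular array of numbers have sum $0$, sum of squares $1$, and largest modulus tending to $0$, then the partial-sum process of a uniformly permuted row converges in distribution to a Brownian bridge.

\textit{Side information.} Fix $\kappa\ge1$, and call the $i$th spacing \textit{short} if $\xi_i\le\kappa$. Put $\tau_\kappa^2=\pP(\xi\le\kappa)\Var(\xi\mid\xi\le\kappa)$. Reveal to the estimate the number $M$ and, among the first $M$ spacings, the indices and values of those that are not short and the unordered list of the short ones. This can only lower the Bayes risk. The event $\{M=m\}$ is invariant under permutations of the first $m$ spacings. So, given the side information, the short spacings are in uniformly random order.

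Let $s_i$ be obtained from $S_i$ by replacing each short spacing with the average of the short spacings. It is a function of the side information. Let $L_i$ be the number of short spacings among the first $i$. By the strong law of large numbers, almost surely,
\[
M/n\to1,\qquad\max_{i\le M}|s_i-i/M|\to0,\qquad\max_{i\le M}|L_i/L_M-i/M|\to0 .
\]
Moreover, the centered short spacings, multiplied by $\sqrt n$, are bounded by $\kappa/\sqrt n$, and their sum of squares tends to $\tau_\kappa^2$. Fix a realization of the side information with these properties. By the permutation theorem, the conditional law of $\sqrt n\,(S_{\lceil Mx\rceil}-s_{\lceil Mx\rceil})$ converges to that of $\tau_\kappa B(x)$. (If $\tau_\kappa=0$, then $S_i=s_i$.) By Skorokhod's representation, the convergence may be taken to be almost sure and uniform in $x$. Taylor's formula then gives
\begin{align}
(g+h/\sqrt n)(S_i)=g(s_i)+\sqrt M\int_{(i-1)/M}^{i/M}(h+\tau_\kappa g'B)\,\dd x+o(n^{-1/2}) \label{eq:taylor}
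\end{align}
almost surely, uniformly in $i\le M$ and $\|h\|\le r$.

\textit{Comparison of the two problems.} Consider the problem of estimating $h$ from the process
\begin{align}
\dd\cY(x)=[h(x)+\tau_\kappa g'(x)B(x)]\,\dd x+\sigma\,\dd{\cal W}(x),\qquad0\le x\le1, \label{eq:gauss}
\end{align}
where ${\cal W}$ is an independent Brownian motion. From $\cY$ one can compute
\[
Y_i'=g(s_i)+\sqrt M\,[\cY(i/M)-\cY((i-1)/M)],\qquad i\le M .
\]
Given $B$ and the locations, both $(Y_i)$ and $(Y_i')$ are Gaussian with covariance $\sigma^2I$. By \eqref{eq:taylor}, the Euclidean distance between their means tends to $0$. By bounded convergence, the total variation distance between their laws tends to $0$, uniformly in $\|h\|\le r$.

Given any estimate $\widehat G$, project $\sqrt n(\widehat G-g)$ on the ball $\{h\in\cV:\|h\|\le r\}$. This does not increase the loss, and it bounds the loss by $4r^2$. So, for any prior on the ball, the lower limit of the conditional Bayes risk is at least the Bayes risk in \eqref{eq:gauss}. By Fatou's lemma over the side information, $\liminf_nnR_n({\cal A}_{n,r},\{F\})$ is also at least that Bayes risk.

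\textit{Solution of the Gaussian problem.} Let $K_g$, $J$ and $w_k$ be formed with $\tau_\kappa$. The variables $\int f\,\dd\cY$, $f\in{\cal L}^2$, are jointly Gaussian with means $\ip{f}{h}$ and covariance operator $K_g$. By \eqref{eq:weights}, the vector $(\int w_k\,\dd\cY)_{k\le d}$ is normal with mean $(\ip{e_k}{h})_{k\le d}$ and covariance $J^{-1}$. It is independent of the variables $\int v\,\dd\cY$ with $v\perp\cV$, whose joint law does not involve $h$. The $w_k$ and $\cV^\perp$ together span ${\cal L}^2$, so this vector is sufficient. In a normal location model with covariance $J^{-1}$, both the minimax quadratic risk and the supremum of the Bayes risks over compactly supported priors equal $\mathrm{tr}\,J^{-1}$~\cite[Ch.~8]{vdV}. Letting $r\to\infty$ proves (b) with $\tau_\kappa$ in place of $\tau$.

\textit{Removal of the truncation.} As $\kappa\to\infty$, $\tau_\kappa^2\to\Var(\xi)\in[0,\infty]$. The case of finite variance follows by continuity. For infinite variance, it must be shown that $\Lambda(g)\to\infty$ as $\tau\to\infty$. Choose $e_1=g'/\|g'\|$. Then $\ip{w_1}{e_1}=1$ and
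\[
\Lambda(g)\ge\sigma^2\|w_1\|^2+\tau^2\ip{w_1}{\Gamma_gw_1}.
\]
If $\Lambda(g)$ stayed bounded along a sequence $\tau\to\infty$, a weak limit point $w$ of $w_1$ would satisfy $\ip{w}{e_1}=1$ and $\ip{w}{\Gamma_gw}=0$. The covariance of the Brownian bridge is positive definite on ${\cal L}^2$, so the second equality forces $wg'=0$. This contradicts the first.

\section{Evaluation of the constants}
\label{ap:constants}

The Fourier expansion of the Brownian bridge is
\[
B(x)=\sum_{l\ne0}\beta_l(e^{j2\pi lx}-1),\qquad\beta_{-l}=\overline{\beta_l},\qquad\eE|\beta_l|^2=\frac1{4\pi^2l^2},
\]
where $\beta_1,\beta_2,\ldots$ are independent circular complex Gaussian variables.

\textit{Upper bound in \eqref{eq:star}.} By \eqref{eq:gap} and Bessel's inequality,
\[
\Lambda(g)\le\Lambda_0(g)\le d\sigma^2+\tau^2\int_0^1x(1-x)g'(x)^2\,\dd x .
\]
Applying \eqref{eq:szego} to $g$ and to $g'$ shows that $\omega^2g^2$ and $(g'')^2/\omega^2$ are both at most $\omega^2-(g')^2$. So $|gg''|\le\omega^2-(g')^2$, and $(g^2/2)''\ge2(g')^2-\omega^2$. Multiply by $x(1-x)$ and integrate by parts twice to obtain
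\[
2\int_0^1x(1-x)(g')^2\,\dd x-\frac{\omega^2}6\le g(0)^2-\|g\|^2\le1 .
\]
Since $\omega^2/12=\pi^2b^2/3$, the upper bound follows.

\textit{Lower bound in \eqref{eq:star}.} Let $L=\lceil\sqrt b\,\rceil\le b$ and $g(x)=\cos2\pi(b-L)x$. Let $B_L$ be the part of $B$ with $|l|\le L$. It is independent of $B-B_L$, and $g'B_L\in\cV$. By \eqref{eq:weights}, $\ip{w_k}{g'B_L}=\ip{e_k}{g'B_L}$ and $\|w_k\|\ge1$. Hence $\Lambda(g)\ge d\sigma^2+\tau^2\eE\|g'B_L\|^2$. Using $\eE B_L(x)^2=\sum_{l=1}^L(1-\cos2\pi lx)/(\pi l)^2$,
\[
\eE\|g'B_L\|^2\ge2(b-L)^2\sum_{l=1}^L\frac1{l^2}\ge(b-L)^2\Big(\frac{\pi^2}3-\frac2L\Big)\ge\frac{\pi^2b^2}3-16b^{3/2}.
\]

\textit{The field $g(x)=\cos\omega x$.} Choose $e_1=g'/\|g'\|$. The variance of $\ip{f}{B}$ equals the variance of a primitive of $f$ at a uniform point of $[0,1]$. For $f=1-\cos2\omega x$ it is at least $1/12$. Since $(g')^2=\omega^2f/2$ and $\|g'\|^2=\omega^2/2$,
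\[
\Lambda_0(g)\ge\tau^2\ip{e_1}{\Gamma_ge_1}\ge\tau^2\omega^2/24=\pi^2\tau^2b^2/6 .
\]

By Appendix~\ref{ap:lower}, $\Lambda(g)$ is the minimax risk in \eqref{eq:gauss} with $\tau_\kappa=\tau$. So it suffices to exhibit one good estimate of $h$ there. For $1\le l\le b$, the Fourier coefficient of $\dd\cY$ at frequency $b+l$ does not involve $h$. Dividing it by $j\omega\tau/2$ gives
\[
\hat\beta_l=\beta_l-\beta_{l+2b}+\zeta_l,
\]
where the $\zeta_l$ are independent circular Gaussian variables of variance $4\sigma^2/(\omega\tau)^2$. Put $\hat\beta_{-l}=\overline{\hat\beta_l}$ and $\widehat B=\sum_{1\le|l|\le b}\hat\beta_l(e^{j2\pi lx}-1)$. Since $\|e^{j2\pi lx}-1\|^2=2$,
\[
\eE\|B-\widehat B\|^2\le\frac2{\pi^2}\Big(\sum_{l>b}\frac1{l^2}+\sum_{l>2b}\frac1{l^2}\Big)+\frac{16b\sigma^2}{\omega^2\tau^2}\le\frac3{\pi^2b}+\frac{16b\sigma^2}{\omega^2\tau^2}.
\]
Estimate $h$ by the projection of $\dd\cY-\tau g'\widehat B\,\dd x$ on $\cV$. The in-band part of the white noise is independent of $B-\widehat B$. So, for every $h$, the risk is at most
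\[
d\sigma^2+\tau^2\omega^2\,\eE\|B-\widehat B\|^2\le(19\sigma^2+12\tau^2)\,b .
\]

\end{document}
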